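# How Much Can a Co-embedding Tagger Memorize?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A co-embedding tagger assigns to each user–item pair the $k$ tags nearest to the midpoint of the two embeddings. We ask how many entries of a tag table it can fit. For every pattern of observed pairs, we determine the answer at unlimited dimension up to absolute constants, for both random and worst-case tags. For random tags we also determine it at each dimension $d\ge7$, up to a subpolynomial factor. Parameter counting can overestimate the answer polynomially. With $n$ users, items and tags, fixed $k$, and all pairs observed, the best recall on random tags is $\Theta(n^{-1/3})$, however large the dimension. When items outnumber users, capacity can grow with the dimension, stall over a polynomial range, and then grow again.

## 1 Introduction

A *tag recommender* predicts which tags a user will attach to an item. Mirzazadeh et al. (2015) treat this task as metric learning. They embed users, items and tags in one Euclidean space, rank tags by their total squared distance to the user and the item, and let the dimension grow during training. Their model is a Euclidean form of pairwise interaction tensor factorization (Rendle & Schmidt-Thieme, 2010) and is closely related to TransE (Bordes et al., 2013). Since nothing caps the dimension, it is natural to ask how much of a meaningless table the model can fit, and how much each new dimension contributes.

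Earlier work does not give these quantities. Translational models are known not to be fully expressive (Kazemi & Poole, 2018), but that statement concerns exact fits. Quantitative limits on embeddings typically count parameters, through sign patterns or VC dimension (Srebro et al., 2004; Arvanitakis et al., 2026). For linear associative memories, the parameter count gives the capacity up to a logarithm (Giorlandino et al., 2026). For $n$ users, items and tags, it allows about $nd$ fitted entries in dimension $d$, and says nothing once $d$ reaches $n$.

We show that the capacity in this example stops at $\Theta(n^{5/3})$, and that the hardest table admits a fit of size $\Theta(n^{3/2})$. These are instances of formulas valid for every observation graph, every number of tags and every $k$ (Theorem 1). We then give the dependence on the dimension in the same generality (Theorem 2). It contains a plateau on which extra dimensions barely help, although still more would.

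The closest precedents are combinatorial. That a set selected by additive scores is determined by its marginals is an idea found in Graham et al. (1980) and Fishburn et al. (1991). The exponent $5/3$ occurs in a counting bound for critical sets of Latin squares (Ghandehari et al., 2005). Nie et al. (2020) show that the largest loose-triangle-free part of a random triple system of density $p\ge n^{-3/2}$ has size $p^{1/3}n^{2+o(1)}$. Their random map into an arithmetic template is the nearest antecedent of our construction. Those results concern other objects and involve no embedding dimension.

## 2 Tagging by Co-embedding

Let $X$ be the users, $Z$ the items and $Y=\{1,\dots,m\}$ the tags. Members of $V=X\cup Z$ are *objects*. The observed pairs, or *posts*, form a simple bipartite graph $\Omega$ on $V$ with $N$ edges and degrees $D_v\ge1$. We write $\Omega-U$ for the posts with no endpoint in $U$.

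Fix $1\le k\le m$ and put $M=m/k$. (Mirzazadeh et al. use $k=5$.) An *entry* is a pair $(e,y)\in\Omega\times Y$, and a *table* $T$ contains $k$ entries at each post. The table is *uniform* if its tag sets $T_e$ are independent uniform $k$-subsets of $Y$.

An embedding $\sigma_v,\tau_y\in\mathbb R^d$ gives tag $y$ at post $e=xz$ the score
$$\|\sigma_x-\tau_y\|^2+\|\sigma_z-\tau_y\|^2. \tag{1}$$
The entry $(e,y)$ is *predicted* if at most $k-1$ other tags have an equal or smaller score at $e$. Let $\mathrm{fit}_d(T)$ be the largest number of entries of $T$ predicted by one embedding, and let $\mathrm{fit}(T)=\max_d\mathrm{fit}_d(T)$. Dividing by $kN$ gives the best training recall.

The two quantities that govern unlimited dimension are
$$\Phi(\Omega)=\min_{\theta\in[0,1]^V}\Big\{m\sum_v\theta_v+k\sum_{xz\in\Omega}\min\Big(1,\frac1{M\theta_x\theta_z}\Big)\Big\},\qquad \Gamma(\Omega)=\frac{k^2N}{m}+k\sum_v\sqrt{D_v},$$
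where $1/0=\infty$. To interpret $\Phi$, suppose that object $v$ remembers a vocabulary containing a fraction $\theta_v$ of the tags. The first sum counts what is remembered. The second counts the successes of guessing within the intersection of two vocabularies. Deleting posts cannot increase $\Phi$.

The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants.

## 3 Memorization as Counting

We first reduce top-$k$ prediction to top-one prediction, by sampling in the manner of Clarkson & Shor (1989). Color the tags independently and uniformly with $k$ colors. An entry $(e,y)$ *wins* if $y$ has a strictly smaller score at $e$ than every other tag of its color. A predicted entry wins with probability at least $(1-1/k)^{k-1}\ge1/3$. Hence
$$\mathrm{fit}_d(T)\le3\,\mathbb E_{\text{coloring}}\max_{\sigma,\tau}\#\{\text{winning entries of }T\}. \tag{2}$$

**Proposition 1.** *Let $k\le m_v\le m$ be integers. Let the sets $T_{xz}$ be independent uniform $k$-subsets of $\{1,\dots,\min(m_x,m_z)\}$, and put $q_{xz}=k/\min(m_x,m_z)$. For every $\theta\in[0,1]^V$,*
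$$\mathbb E\,\mathrm{fit}(T)\le18\Big[\sum_vm_v\theta_v+k\sum_{xz\in\Omega}\min\Big(1,\frac{q_{xz}}{\theta_x\theta_z}\Big)\Big].$$

*Proof.* Each post with $q_{xz}\ge\theta_x\theta_z$ contributes at most $k$, so we may delete those posts. Fix a coloring, and consider only entries that can occur in $T$. Call a set $S$ of entries *winnable* if one embedding makes all of them win.

Record the number of entries of $S$ at each (post, color) pair and each (object, tag) pair. We claim that these counts determine a winnable $S$. Counts of the first kind are $0$ or $1$. If $S'\ne S$ has the same counts of the first kind, its total score under the embedding for $S$ is strictly larger. But by (1), the total score depends only on the counts of the second kind. This proves the claim.

Put $\alpha_v=\theta_v/(1+\theta_v)$ and $\lambda_{xz}=q_{xz}/(\alpha_x\alpha_z)\le4q_{xz}/(\theta_x\theta_z)$. Then
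$$\Pr(S\subseteq T)\le\prod_{(xz,y)\in S}q_{xz}=\prod_{(xz,y)\in S}\lambda_{xz}\alpha_x\alpha_z .$$
Let $L$ be the size of the largest winnable subset of $T$. Subsets of winnable sets are winnable, so summing over all possible counts gives
$$\mathbb E\,2^L\le\sum_{S\text{ winnable}}\Pr(S\subseteq T)\le\prod_e(1+\lambda_e)^k\prod_v(1-\alpha_v)^{-m_v}.$$
Since $(1-\alpha_v)^{-1}=1+\theta_v$, Jensen's inequality yields $\mathbb EL\le(k\sum_e\lambda_e+\sum_vm_v\theta_v)/\ln2$. Apply (2) and $12/\ln2<18$. □

## 4 Algorithm

To match this bound we combine two devices. One random coordinate gives each post a window of eligible tags; Strassen (1987) used a similar quadratic score to degenerate matrix multiplication. The other coordinates store vocabularies, as in the memory of Willshaw et al. (1969), compressed with polynomials as in Alon et al. (1985).

---

**Algorithm 1** Window-and-vocabulary embedding

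**Input:** a table $T$, weights $p\in[0,1]^\Omega$, *storing* objects $V'\subseteq V$, an integer $\Delta\ge1$, and a mode, *object* or *tag*. Tag mode requires $V'=V$.

1. Draw independent uniform $s_v\in[0,1]$ and $t_y\in[-1,2]$. The *window* of $e=xz$ consists of the tags with $|t_y-(s_x+s_z)/2|\le p_e/4$.
2. *Select* each $(e,y)\in T$ with $y$ in the window of $e$.
3. The *vocabulary* $Y_v$ of $v\in V'$ consists of the tags selected at its posts. For $v\notin V'$, set $Y_v=Y$.
4. A *rival* of a selected entry $(xz,y)$ is another tag in its window and in $Y_x\cap Y_z$. The entry is *crowded* if at least $\Delta$ other selected entries involve one of its storing objects (object mode, counted per object) or its tag (tag mode). *Keep* the selected entries that are not crowded and have fewer than $k$ rivals.
5. Recompute the vocabularies from the kept entries. In object mode, set $W_{vy}=\prod_{y'\in Y_v}(y-y')^2$. In tag mode, number the objects and set $W_{vy}=\prod_{v':\,y\in Y_{v'}}(v-v')^2$.
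6. Take a rank factorization $W_{vy}=\langle a_v,b_y\rangle$ and put $R=\max_y\|b_y\|$.

**Return** $\sigma_v=(-a_v/2,\,0,\,s_v)$ and $\tau_y=(b_y,\,\sqrt{R^2-\|b_y\|^2},\,t_y)$.

---

For weights $p$, write
$$|p|=\sum_ep_e,\qquad P_v=\sum_{e\ni v}p_e,\qquad\vartheta_v=\min(1,P_v/M).$$
Call $p$ *admissible* if $Mp_{xz}\vartheta_x\vartheta_z\le1$ at every post. Scaling $p$ down preserves admissibility.

**Proposition 2.** *Algorithm 1 uses at most $4\Delta+3$ dimensions and predicts every kept entry. It keeps at least $k|p|/15$ entries in expectation in each of these cases:*

*(a) $T$ is uniform, $V'=V$, $p$ is admissible, and $kP_v\le\Delta/8$ for all $v$ (object mode);*

*(b) $T$ is uniform, $V'=V$, $p$ is admissible, and $k|p|\le m\Delta/8$ (tag mode);*

*(c) $T$ is arbitrary, $V'$ is $X$ or $Z$, and $p_eP_v\le1$ and $kP_v\le\Delta/8$ for all $v\in V'$ and $e\ni v$ (object mode).*

*Proof.* **Part 1: the embedding.** In object mode, each nonzero row of $W$ is a polynomial in $y$ of degree at most $2\Delta$. In tag mode, each column is a polynomial in $v$ of degree at most $4\Delta$. Thus $\operatorname{rank}W\le4\Delta+1$.

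Up to a term independent of $y$, the score (1) equals
$$W_{xy}+W_{zy}+2\big(t_y-(s_x+s_z)/2\big)^2.$$
This is at most $p_{xz}^2/8<1$ for a kept entry. Each $W_{vy}$ is a nonnegative integer that vanishes exactly when $y\in Y_v$, and step 5 only shrinks vocabularies. So every other tag with an equal or smaller score is a rival, and the entry is predicted.

**Part 2: rivals.** Given all the $s_v$, a tag lies in the window of a post $f$ with probability $p_f/6$. Given every coordinate except that of one endpoint of $f$, the probability is at most $p_f$.

Fix $e=xz$ and $y$, and condition on values of $T_e,s_x,s_z,t_y$ for which $(e,y)$ is selected. The other entries at $e$ supply at most $k/6$ rivals in expectation.

In cases (a) and (b), consider $y'\notin T_e$. It lies in the window of $e$ with probability $p_e/6$. Given $t_{y'}$, it enters $Y_x$ with probability at most $\min(1,\sum_{f\ni x}p_f/M)=\vartheta_x$. That event depends only on the tags at the other posts of $x$ and the coordinates of items other than $z$. The corresponding event for $z$ depends on different posts and on coordinates of users, so the two events are independent. These tags therefore supply at most $mp_e\vartheta_x\vartheta_z/6\le k/6$ rivals in expectation.

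In case (c), let $v$ be the storing endpoint of $e$. A rival outside $T_e$ comes from an entry at another post $f\ni v$ whose tag lies in both windows. The expected number of these is at most $\sum_{f\ni v}k(p_e/6)p_f\le k/6$.

In all cases, Markov's inequality bounds the probability of $k$ or more rivals by $1/3$.

**Part 3: crowding.** Keep the same conditioning. Every post other than $e$ has an endpoint outside $e$. So the expected number of other selected entries at $v\in e$ is at most $kP_v$, and the expected number with tag $y$ is at most $k|p|/m$. The entry is thus crowded with probability at most $1/4$.

The expected number of selected entries is $k|p|/6$, and each is kept with conditional probability at least $5/12$. Finally, $5/72>1/15$. □

On an irregular graph, the weights must be balanced against one another.

**Proposition 3.** *For each $\kappa\in(0,\infty]$ there is an admissible $p$ with all $P_v\le\kappa$ such that $U_0=\{v:P_v=\kappa\}$ satisfies $\Phi(\Omega-U_0)\le3k|p|$.*

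*Proof.* Over the polytope $\{p\in[0,1]^\Omega:P_v\le\kappa\text{ for all }v\}$, maximize the continuous function
$$-\sum_e\int_0^{p_e}\ln(Mt)\,dt-\sum_v\int_0^{P_v}\ln\min(1,t/M)\,dt.$$
For $p_{xz}>0$, its derivative in $p_{xz}$ is $-\ln(Mp_{xz}\vartheta_x\vartheta_z)$, which is positive when $p_{xz}$ is small. A positive coordinate can always be decreased, so the maximizer is admissible.

At a post of $\Omega-U_0$, a coordinate below $1$ can also be increased. At such posts, therefore, $p_{xz}=\min(1,1/(M\vartheta_x\vartheta_z))$. Substitute $\theta=\vartheta$ into the definition of $\Phi$ and use $m\sum_v\vartheta_v\le2k|p|$. □

**Theorem 1.** *For all $\Omega$, $m$ and $k$,*
$$\tfrac1{45}\Phi(\Omega)\le\mathbb E_{T\text{ uniform}}\,\mathrm{fit}(T)\le18\,\Phi(\Omega),\qquad\tfrac1{31}\Gamma(\Omega)\le\min_T\mathrm{fit}(T)\le54\,\Gamma(\Omega).$$

*Proof.* For uniform tables, the upper bound is Proposition 1 with $m_v=m$. The lower bound follows from Proposition 3 with $\kappa=\infty$ and Proposition 2(a) with $\Delta$ large.

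For a hard table, apply Proposition 1 with $m_v=\min(m,k\lceil\sqrt{D_v}\rceil)$ and $\theta_v=1$. Here $m_v\le2k\sqrt{D_v}$ and $q_{xz}\le k/m+D_x^{-1/2}+D_z^{-1/2}$, so the expected fit is at most $18\cdot3\Gamma$.

Conversely, for any table, predicting its $k$ most frequent tags everywhere fits at least $k^2N/m$ entries in dimension one. Proposition 2(c), with $\Delta$ large and $p_e=D_v^{-1/2}$ for the storing endpoint $v$, fits at least $\frac k{15}\sum_{v\in V'}\sqrt{D_v}$ entries. Using both $V'=X$ and $V'=Z$ gives $\Gamma\le31\,\mathrm{fit}(T)$. □

## 5 Capacity at Limited Dimension

Counting the parameters of all objects is wasteful when some objects cannot use theirs. We instead count parameters only on a subset $U$, and define
$$\Psi_d=\min\Big\{\Phi(\Omega),\ \ \frac{k^2N}m+\min_{U\subseteq V}\Big[d(m+|U|)+\Phi(\Omega-U)+k\sum_{v\notin U}\sqrt{D_v}\Big]\Big\}.$$

The difficulty lies in posts with exactly one endpoint in $U$. For these we need a definition. View the cells of a real matrix $A$ as edges between rows and columns. A set $H$ of cells is *beaten* if some set $H'\ne H$ has the same row and column degrees and $\sum_{H'}A\le\sum_HA$. A set is *$\ell$-stable* if it has no beaten subset of size at most $\ell$. Lemma 1, in the appendix, covers all $\ell$-stable sets with a few small sets.

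**Theorem 2.** *For each $\eta>0$ there is a constant $C_\eta$ such that, for all $\Omega,m,k$, all $d\ge7$, and uniform $T$,*
$$\Psi_d\lesssim\mathbb E\,\mathrm{fit}_d(T)\le C_\eta(Nm)^\eta\,\Psi_d.$$

*Proof.* **Part 1: lower bound.** Write $F=\mathbb E\,\mathrm{fit}_d(T)$ and take $\Delta=\lfloor(d-3)/4\rfloor\ge d/10$. We have
$$F\ge\frac{k^2N}m,\qquad F\gtrsim\sum_v\min(d,k\sqrt{D_v}),\qquad F\gtrsim\min(\Phi(\Omega),dm). \tag{3}$$
The first bound was shown above. The second is Proposition 2(c) on each side, with $p_e=\min(D_v^{-1/2},\Delta/(8kD_v))$. For the third, take the weights of Proposition 3 with $\kappa=\infty$, and scale them down if necessary to apply Proposition 2(b).

Next use Proposition 3 with $\kappa=\Delta/(8k)$. Since $\kappa|U_0|\le2|p|$, Proposition 2(a) gives
$$F\gtrsim d|U_0|+\Phi(\Omega-U_0). \tag{4}$$
If $\Phi(\Omega)\le dm$, then (3) suffices. Otherwise take $U=U_0\cup\{v:k\sqrt{D_v}>d\}$. By (3) and (4), every term in the second expression for $\Psi_d$ is then $O(F)$.

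**Part 2: types.** Theorem 1 gives $F\le18\Phi(\Omega)$. For the other upper bound, fix $U$. The posts of $\Omega-U$ contribute at most $18\Phi(\Omega-U)$. By (2), it remains to fix a coloring and bound the winning entries at posts meeting $U$.

Choose an integer $r>1/\eta$ and put $\ell=2r+1$. An embedding defines the matrix $A_{uy}=\|\sigma_u-\tau_y\|^2$ on $U\times Y$. Its *type* is the list of signs of $\sum_HA-\sum_{H'}A$ over all sets $H,H'$ of at most $\ell$ cells. Any $s$ polynomials of degree at most two in $n$ real variables have at most $(Cs)^n$ sign patterns in $\{-,0,+\}^s$, for an absolute constant $C$ (Warren, 1968; Pollack & Roy, 1993). So the logarithm of the number of types is $O_r(d(m+|U|)\log(2Nm))$.

The type determines the winners at posts inside $U$, of which there are at most $kN$. It also determines which sets of cells are $\ell$-stable.

**Part 3: posts leaving $U$.** Fix $v\notin U$ and a nonempty color class $Y'$. Let $S$ consist of the cells $(u,y)$ such that $u\in U$ is a neighbor of $v$, $y\in Y'$, and $y$ wins at the post $uv$.

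In the submatrix with these rows and columns, no subset of $S$ is beaten. Indeed, replacing a subset by a different set with the same degrees strictly increases its total score (1). The terms $\|\sigma_v-\tau_y\|^2$ have the same total on both sets, so the increase comes from $A$.

For each type, apply Lemma 1 to one representative, separately for every $v$ and $Y'$, with $g=\sqrt{D_v}$. The submatrix has at most $D_v$ rows, so each covering set has size at most
$$|Y'|\sqrt{D_v}+c_rm^{1/r}(D_v+|Y'|).$$
Combine the choices of type and covering sets. We obtain a family $\mathcal F$ of sets of entries, independent of $T$, such that for every embedding some $\Sigma\in\mathcal F$ contains all winners at posts meeting $U$. With $\Lambda=O_r(m^{1/r}\log^2(2Nm))$,
$$\log|\mathcal F|\le\Lambda\Big(d(m+|U|)+k\sum_{v\notin U}\sqrt{D_v}\Big),\qquad|\Sigma|\le\Lambda\Big(kN+m\sum_{v\notin U}\sqrt{D_v}\Big).$$

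For each $\Sigma$ we have $\mathbb E\,2^{|\Sigma\cap T|}=\sum_{S\subseteq\Sigma}\Pr(S\subseteq T)\le(1+k/m)^{|\Sigma|}$. Summing over $\mathcal F$ and applying Jensen's inequality gives
$$\mathbb E\max_{\Sigma\in\mathcal F}|\Sigma\cap T|\lesssim\log|\mathcal F|+\frac km\max_{\Sigma\in\mathcal F}|\Sigma|.$$
Since $\Lambda=O_\eta((Nm)^\eta)$, the result follows. □

## 6 Case Study: Regular Patterns

**Corollary 1.** *If every user has $a$ posts and every item has $b$ posts, then for uniform $T$,*
$$\frac{\mathbb E\,\mathrm{fit}(T)}{kN}\asymp\min\Big\{1,\ \frac km+\frac1{\sqrt a}+\frac1{\sqrt b}+\Big(\frac m{kab}\Big)^{1/3}\Big\}.$$
*For the hardest table, the same formula holds without the cube root.*

*Proof.* Let $\pi=\max\{1/M,a^{-1/2},b^{-1/2},(M/ab)^{1/3}\}$. Put $\theta_x=\min(1,a\pi/M)$ for users and $\theta_z=\min(1,b\pi/M)$ for items. Then
$$M\pi\theta_x\theta_z=\min\{M\pi,\ a\pi^2,\ b\pi^2,\ ab\pi^3/M\}=1.$$
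Thus $\Phi\le3kN\pi$, and the constant weights $\min(1,\pi)$ are admissible. Apply Theorem 1, Proposition 2(a) and $\mathrm{fit}\le kN$. For the last claim, $\sum_v\sqrt{D_v}=N(a^{-1/2}+b^{-1/2})$. □

Take $n$ users, items and tags, with all pairs observed and $k$ fixed. The expected fit of a uniform table is $\Theta(n^{5/3})$, and the hardest table has fit $\Theta(n^{3/2})$. By (3), dimension $n^{2/3}$ already attains the former order. Any further dimensions gain at most a constant factor.

## 7 Case Study: More Items than Users

**Corollary 2.** *Suppose all pairs of $n_1$ users and $n_2\ge n_1$ items are observed. Then Theorem 2 holds with $\Psi_d$ replaced by*
$$\frac{k^2N}m+n_2\min(d,k\sqrt{n_1})+\min\big(\Phi(\Omega),\,d(m+n_1)\big).$$

*Proof.* For the upper bound, use $\Psi_d\le\Phi$ when $\Phi\le d(m+n_1)$. Otherwise take $U=V$ if $d\le k\sqrt{n_1}$, and $U=X$ if not.

For the lower bound, (3) supplies everything except $\min(\Phi,dn_1)$. To obtain that term, scale down the constant weights from Corollary 1, if necessary, until $kn_2p_e\le\Delta/8$, and apply Proposition 2(a). □

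For example, take $n$ users, $n$ tags, $n^{5/4}$ items and fixed $k$. Up to factors $n^{o(1)}$, the capacity is as follows.

| Dimension | Random entries fitted |
|---|---|
| $7\le d\le n^{1/2}$ | $n^{5/4}d$ |
| $n^{1/2}\le d\le n^{3/4}$ | $n^{7/4}$ |
| $n^{3/4}\le d\le n^{5/6}$ | $nd$ |
| $d\ge n^{5/6}$ | $n^{11/6}$ |

During the first rise, the items alone store tags, and each is exhausted at about $\sqrt n$ of them. The second rise begins only when the users and tags have enough parameters to store a comparable total.

## 8 Conclusion

At unlimited dimension, the memorization capacity of a co-embedding tagger is $\Theta(\Phi)$ for random tags and $\Theta(\Gamma)$ for worst-case tags, on every observation graph. In dimension $d\ge7$, the capacity for random tags is $\Psi_d$ up to a factor $(Nm)^{o(1)}$. We have not determined the best form of that factor or the sharp constants. The results concern the best embedding, so they bound every training method from above. They do not show that a particular regularized loss attains the bound.

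## Bibliography

Alon, N., Frankl, P., and Rödl, V. Geometrical realization of set systems and probabilistic communication complexity. In *FOCS*, 1985.

Alweiss, R., Lovett, S., Wu, K., and Zhang, J. Improved bounds for the sunflower lemma. *Annals of Mathematics*, 194, 2021.

Arvanitakis, D., Chatziafratis, V., and Luo, Y. Provable accuracy collapse in embedding-based representations under dimensionality mismatch. arXiv:2605.03346, 2026.

Balogh, J., Morris, R., and Samotij, W. Independent sets in hypergraphs. *Journal of the AMS*, 28, 2015.

Bordes, A., Usunier, N., García-Durán, A., Weston, J., and Yakhnenko, O. Translating embeddings for modeling multi-relational data. In *NIPS*, 2013.

Clarkson, K. and Shor, P. Applications of random sampling in computational geometry, II. *Discrete & Computational Geometry*, 4, 1989.

Fishburn, P., Lagarias, J., Reeds, J., and Shepp, L. Sets uniquely determined by projections on axes II. *Discrete Mathematics*, 91, 1991.

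Ghandehari, M., Hatami, H., and Mahmoodian, E. S. On the size of the minimum critical set of a Latin square. *Discrete Mathematics*, 293, 2005.

Giorlandino, A., Goldt, S., and Maillard, A. Factual recall in linear associative memories: sharp asymptotics and mechanistic insights. arXiv:2605.10795, 2026.

Graham, R., Yao, A., and Yao, F. Information bounds are weak in the shortest distance problem. *Journal of the ACM*, 27, 1980.

Kazemi, S. M. and Poole, D. SimplE embedding for link prediction in knowledge graphs. In *NeurIPS*, 2018.

Mirzazadeh, F., White, M., György, A., and Schuurmans, D. Scalable metric learning for co-embedding. In *ECML PKDD*, 2015.

Morris, R. and Saxton, D. The number of $C_{2\ell}$-free graphs. *Advances in Mathematics*, 298, 2016.

Nie, J., Spiro, S., and Verstraëte, J. Triangle-free subgraphs of hypergraphs. arXiv:2004.10992, 2020.

Pollack, R. and Roy, M.-F. On the number of cells defined by a set of polynomials. *C. R. Acad. Sci. Paris*, 316, 1993.

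Rendle, S. and Schmidt-Thieme, L. Pairwise interaction tensor factorization for personalized tag recommendation. In *WSDM*, 2010.

Saxton, D. and Thomason, A. Hypergraph containers. *Inventiones Mathematicae*, 201, 2015.

Srebro, N., Alon, N., and Jaakkola, T. Generalization error bounds for collaborative prediction with low-rank matrices. In *NIPS*, 2004.

Strassen, V. Relative bilinear complexity and matrix multiplication. *J. Reine Angew. Math.*, 375/376, 1987.

Warren, H. Lower bounds for approximation by nonlinear manifolds. *Transactions of the AMS*, 133, 1968.

Willshaw, D., Buneman, O., and Longuet-Higgins, H. Non-holographic associative memory. *Nature*, 222, 1969.

## A A Covering Lemma for Stable Sets

We use the hypergraph container lemma (Balogh et al., 2015, Section 3; see also Saxton & Thomason, 2015):

> For all $u$ and $K$ there is $\delta>0$ with the following property. Let $\mathcal H$ be a nonempty $u$-uniform hypergraph on $w$ vertices, and let $B>1$. Suppose that every $j$-set, $1\le j\le u$, lies in at most $KB^{1-j}|\mathcal H|/w$ members. Then there is a map $f$ on vertex sets, with $|f(I)|\le(1-\delta)w$, such that every independent set lies in $I\cup f(I)$ for some $I$ with $|I|\le u\lceil w/B\rceil$.

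We build the hypergraph greedily, following Morris & Saxton (2016), and use the maximal-conditioning argument familiar from Alweiss et al. (2021).

**Lemma 1.** *For each integer $r\ge1$ there is a constant $c_r$ with the following property. For every real $a\times b$ matrix and every $g\ge1$, there is a family of at most $\exp(c_r\,g\,b^{1/r}\log^2(2ab))$ sets of cells, each of size at most $ab/g+c_rb^{1/r}(a+b)$, such that every $(2r+1)$-stable set lies in one of them.*

*Proof.* Put $\ell=2r+1$ and $\gamma=2^{-2\ell-5}\ell^{-2}$. Let $C$ be a set of $w>ab/g+c_rb^{1/r}(a+b)$ cells, viewed as a bipartite graph. Define
$$K_1=\frac w{4a},\qquad K_2=\frac w{4b},\qquad Q=\frac{K_1K_2}{(4b)^{1/r}},\qquad B=\lfloor\gamma Q\rfloor.$$
Taking $c_r$ large makes $w,K_1,K_2$ and $B$ exceed any required constant depending on $r$, in particular $1/\gamma$. We will cover the stable subsets of $C$ with smaller sets.

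**Part 1: greedy construction.** For $3\le u\le\ell$, we build a family $\mathcal H_u$ of beaten $u$-subsets of $C$, keeping each $j$-set ($1\le j\le u$) in at most $B^{u-j}$ members. A nonempty set is *full* if it attains this bound for some $u$.

For nonempty $L$ and $j\ge1$,
$$\#\{L':|L'|=j,\ L'\cap L=\emptyset,\ L\cup L'\text{ is full}\}\le2^{\ell+1}B^j. \tag{5}$$
To see this, fix $u$. At most $B^{u-|L|}$ members contain $L$, and each has at most $2^u$ subsets. Each full $L\cup L'$ lies in $B^{u-|L|-j}$ members. This gives $2^uB^j$, and we sum over $u$.

Suppose that $|\mathcal H_u|<wB^{u-1}/(2\ell^2)$ for every $u$. We will find a beaten set of size between $3$ and $\ell$ with no full subset. It is new, because existing members are full, and adding it preserves the bounds.

Fewer than $w/2$ single edges are full; delete them. Then repeatedly delete rows of degree below $K_1$ and columns of degree below $K_2$. This removes at most $w/2$ more edges, so a nonempty graph remains.

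**Part 2: a random walk.** Take a simple random walk with edges $e_1,\dots,e_\ell$ from a fixed row of this graph. Call it *clean* if its edges are distinct and neither its odd-indexed edges nor its even-indexed edges contain a full set.

An edge repeats with probability at most $\ell^2\gamma$. Given $e_1,\dots,e_{i-2}$, the edge $e_i$ takes any prescribed value with probability at most $1/(K_1K_2)$, since that value fixes the next two vertices. A full set of edges of one parity has at least two elements. Applying (5) to its last element bounds the probability that such a set occurs by
$$\ell\,2^\ell\cdot2^{\ell+1}B/(K_1K_2)\le\ell\,2^{2\ell+1}\gamma.$$
The walk is therefore clean with probability at least $1/2$.

Choose a column at which the walk ends, and is clean, with probability at least $1/(2b)$. Condition on this event. Each value of $(e_2,e_4,\dots,e_{2r})$ now has probability at most $2b(K_1K_2)^{-r}<Q^{-r}$.

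Choose a maximal set $J$ of even indices for which some assignment of edges has probability at least $Q^{-|J|}$, and condition on that assignment. The empty set qualifies and the set of all even indices does not, so some even index is free. By maximality,
$$\text{any }j\ge1\text{ free even edges take prescribed values with probability less than }Q^{-j}. \tag{6}$$

Take a maximal run $2i,2i+2,\dots,2i'$ of free even indices. The segment $e_{2i-1},\dots,e_{2i'+1}$ has odd length between $3$ and $\ell$. Its two endpoints are fixed by the conditioning.

**Part 3: exchanging edges.** Draw independent copies $\omega,\omega'$ of this segment, and put
$$H=\mathrm{odd}(\omega)\cup\mathrm{even}(\omega'),\qquad H'=\mathrm{odd}(\omega')\cup\mathrm{even}(\omega).$$
By (6), except with probability $2\ell^2/Q\le2\ell^2\gamma$, no even edge of either copy occurs in the other. In that case both unions are disjoint and $H\ne H'$. The two sets then have equal degrees, since each counts the two endpoints and every interior visit of both copies once.

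By cleanliness, a full subset of $H$ must have the form $L\cup L'$, with nonempty $L\subseteq\mathrm{odd}(\omega)$ and nonempty $L'\subseteq\mathrm{even}(\omega')$. Given $\omega$, (5) and (6) bound the probability of such a subset by
$$2^\ell\sum_{j\ge1}2^{\ell+1}B^j(\ell/Q)^j\le2^{2\ell+2}\ell\gamma\le1/8.$$
The same holds for $H'$. So in some outcome, $H$ and $H'$ are distinct, have equal degrees and contain no full set. One whose sum is at least that of the other is beaten, as required.

**Part 4: containers.** Continue until some $\mathcal H_u$ has at least $wB^{u-1}/(2\ell^2)$ members. It then satisfies the hypothesis of the container lemma with $K=2\ell^2$. Every $\ell$-stable subset of $C$ is independent in it.

For $c_r$ large, $u\lceil w/B\rceil\le\delta w/2$, so the resulting covering sets have size at most $(1-\delta/2)w$. Also,
$$\frac wB\le\frac{2w}{\gamma Q}=\frac{32\,ab\,(4b)^{1/r}}{\gamma w}=O_r(g\,b^{1/r}),$$
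so there are at most $\exp(O_r(g\,b^{1/r}\log(2ab)))$ of them.

Start from the set of all cells, and repeat this step on every covering set that is still too large. The process ends within $O_r(\log(2ab))$ rounds, which gives the stated count. □
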